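# Minimax Error of Separation with a Simple Random Sampler and a Known Density Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** To enforce separation, Sohn, Song and Lin (2024) draw sensitive attributes from their marginal law and reweight them by a density ratio $\beta$. We determine how accurate any learner with this information can be. Fix any law $Q$ of an attribute and the outcome that has a density ratio, and let the learner know $Q$. The sensitive attribute contains one further bit, whose conditional law is unknown and which leaves $\beta$ unchanged. There are $n$ observations, $m\ge n\ge\log N$ marginal draws, a bounded loss, and at most $N$ scores and $N$ bounded critics with bounded Hilbert-space factorizations. For a penalty weight $\lambda\ge1$, the minimax estimation error over such problems is, up to absolute constants,

$$\lambda\left(\sqrt{\frac{\log N}{n}}+\inf_w\Big\{\|\beta-w\|_\square+\|w\|_2\sqrt{\frac{\log N}{nm}}\Big\}\right),$$

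where $\|\cdot\|_\square$ is the cut norm. A conditional sampler would remove the second term, which can decay arbitrarily slowly. We also show that, for ReLU classes above a constant size, the root-$n$ bound known for independence does not extend to separation, even when $\beta$ is known exactly.

## 1 INTRODUCTION

Fairness constraints on prediction increasingly involve attributes and outcomes that cannot be split into a few groups. Let $X$ be the covariates, $A$ the sensitive attribute, $Y$ the outcome and $h$ a score. **Independence** asks for $h(X)\perp A$. **Separation** asks for $h(X)\perp A\mid Y$ (Hardt et al., 2016). Either can be encouraged by training a critic to distinguish the data from a copy in which $A$ has been resampled.

For separation, the natural copy is drawn from $P(A\mid Y)$ (Romano et al., 2020), which requires a generative model. Sohn et al. (2024) instead draw $A'$ from $P(A)$ and weight it by

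$$\beta(a,y)=\frac{p(a,y)}{p(a)p(y)}.$$

They argue that $\beta$ is easier to learn than a generator, and they observe that poor estimates of $\beta$ do little harm in their experiments. Their estimation error bound, of order $n^{-1/2}$ for fixed networks, is proved for independence only. Two questions remain. Is a density ratio, together with a marginal sampler, as useful as a conditional sampler? In what sense must the ratio be accurate?

Throughout, $c,C$ are positive absolute constants, $\sigma$ is the logistic function, and all spaces are standard Borel. For an integrable kernel $k$ on a product of probability spaces, we use the following form of the cut norm of Frieze and Kannan (1999):

$$\|k\|_\square=\sup_{|u|,|v|\le1}\Big|\iint k(z,y)\,u(z)v(y)\Big|.$$

Our contributions are these.

- First, we bound the estimation error for separation under an arbitrary square-integrable weight $w$. For factorable critics, which include fixed ReLU networks, the error of $w$ enters only through $\|\beta-w\|_\square$ (Theorem 1).
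- Second, we prove a matching lower bound for every density ratio separately, in the worst case over classes of size $N$ and over one additional binary attribute (Theorem 2 and Corollary 1). It applies to every learner that selects from the class, and it needs no smoothness or moment condition on $\beta$.
- Third, we prove a lower bound of the squared order for ReLU classes with the logistic penalty, under a symmetry condition on the outcome (Corollary 2). This is enough to rule out any distribution-free rate for separation.

## 2 RELATED WORKS

**Resampling for separation.** With an exact sampler of $P(A\mid Y)$, the penalty is an ordinary sample mean, and Hoeffding's inequality gives the rate $\sqrt{\log N/n}$. Lai and Guan (2025) avoid this sampler by running the conditional permutation scheme of Berrett et al. (2020) with $P(Y\mid A)$. Our lower bounds give the learner $P(Y\mid A)$ exactly, so they also cover that approach. Bordino and Berrett (2025) obtain minimax results for a different problem, testing a hypothesized two-sample density ratio under Sobolev smoothness.

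**Lower bounds for conditional independence.** Shah and Peters (2020) show that unrestricted testing is impossible with a continuous conditioning variable. Minimax rates are known over classes defined by alphabet size (Canonne et al., 2018) or smoothness (Robins et al., 2009; Neykov et al., 2021). For a covariate with $q$ categories and a known law, Zeng et al. (2024) estimate a variance-weighted treatment effect at rate $n^{-1/2}+\sqrt q/n$. Our formula gives this rate when $\beta$ is a multiple of the identity matrix, and it applies to every other $\beta$ as well.

Our construction perturbs two regression functions jointly, as Robins et al. do. It also disguises a random regression function as noise, as in Wang et al. (2008). Obtaining a prior from the dual of a bias–variance problem is the theme of Polyanskiy and Wu (2019). The new step is to turn any dual certificate for the cut norm into such a construction while keeping $\beta$ fixed.

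**Importance weights and robust averages.** The sample size needed for importance sampling is governed by the tails of the ratio (Chatterjee and Diaconis, 2018; Block and Shetty, 2026). Here the structure of $\beta$ as a kernel matters too. Our estimator starts from the block U-statistics of Joly and Lugosi (2016), whose second-order term is linear in the logarithm of the inverse failure probability. Matching our lower bound requires its square root. We obtain this with the cut-norm sampling argument of Rudelson and Vershynin (2007).

## 3 METHODOLOGY

### 3.1 Penalty with a General Weight

Let $Q$ be a law of $(Z,Y)$ with $Y\in[0,1]$. Assume that $Q$ has a density $\beta$ with respect to the product $\Pi$ of its marginals. Norms of kernels in $(z,y)$ refer to $\Pi$.

**Definition 1 (Model).** $\mathcal P(Q)$ is the set of laws of $(X,A,Y)$ such that $A=(Z,U)$, $U\in\{-1,1\}$, $(Z,Y)\sim Q$ and $U\perp Y\mid Z$.

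Under every such law, the density ratio of $(A,Y)$ is $\beta(z,y)$. Thus a learner who knows $Q$ knows the ratio exactly, but learns about $P(A)$ only by sampling. Without the bit $U$, knowledge of $Q$ would supply a conditional sampler. Upper bounds lose no generality, since $Z$ is arbitrary and $U$ may be constant.

We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$ and $m\ge n$ further independent draws $A_j'=(Z_j',U_j')$ from $P(A)$. Lower bounds for $m=n$ also apply when $A'$ is resampled from the training data. Upper bounds carry over to that case by splitting the sample.

For a weight $w(z,y)$, put

$$T_w(h,g)=\mathbf E\big[w(Z',Y)\,g(h(X),A',Y)\big].$$

A critic is a pair of functions $(f,g)$. Given a class $\mathcal F$ of critics and the risk $R(h)=\mathbf E L(Y,h(X))$, define

$$R_F(h)=\sup_{(f,g)\in\mathcal F}\big\{\mathbf E f(h(X),A,Y)+T_\beta(h,g)\big\},\qquad d(h;\lambda)=R(h)+\lambda R_F(h).$$

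*Logistic* critics $(\log D,\log(1-D))$ give the separation penalty of Sohn et al. *Linear* critics $(f,-f)$ give the analogue of their Wasserstein variant. If $h$ satisfies separation, then $T_\beta(h,g)=\mathbf E g(h(X),A,Y)$ for every bounded $g$.

**Definition 2 (Factorable function).** A function $g$ is $\gamma$-factorable if $g(s,a,y)=\langle\phi(a),\psi(s,y)\rangle$ for measurable maps into $\ell^2$ with $\sup\|\phi\|\cdot\sup\|\psi\|\le\gamma$.

**Proposition 1.**

*(i) Let $w\in L^1(\Pi)$. If $g$ is $\gamma$-factorable, then $|T_w(h,g)-T_\beta(h,g)|\le2\gamma\|\beta-w\|_\square$. The supremum of the left side over $1$-factorable $g$ is at least $\|\beta-w\|_\square$.*

*(ii) Consider ReLU networks $f(s,a,y)$ with a fixed architecture, bounded weights, bounded inputs, and scalar $s$ and $y$. Then $f$ and $\log(1-\sigma(f))$ are $\gamma$-factorable, with $\gamma$ depending only on the architecture and the bounds.*

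The proof is in Supplementary A. The cut norm can be far smaller than the $L^1$ norm. For instance, $\|\beta-1\|_\square$ is the largest covariance between functions of $Z$ and of $Y$ bounded by one, so it is at most their maximal correlation. Dropping the weight altogether therefore causes little bias when that correlation is small. This is one possible reason for the robustness observed by Sohn et al.

### 3.2 Estimating the Penalty

Fix $w\in L^2(\Pi)$, which may take negative values, and an integer $J\le n$. Split the draws into $J$ blocks of size $\lfloor m/J\rfloor$ and the observations into $J$ blocks of size $\lfloor n/J\rfloor$, discarding any remainder. Let $M_{jl}$ be the average of $w(Z',Y)g(h(X),A',Y)$ over all pairs formed from draw block $j$ and observation block $l$. Define

$$\hat T_w(h,g)=\max_{\substack{I_1,I_2\subset[J]\\|I_1|,|I_2|\ge3J/4}}\ \ \min_{\substack{I_1'\subset I_1,\ I_2'\subset I_2\\|I_1'|,|I_2'|\ge J/2}}\ \frac1{|I_1'||I_2'|}\sum_{j\in I_1',\,l\in I_2'}M_{jl}.$$

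**Proposition 2.** *If $g$ is $\gamma$-factorable, then with probability at least $1-2e^{-J/32}$,*

$$|\hat T_w(h,g)-T_\beta(h,g)|\le160\gamma\,e_J(w),\qquad e_J(w):=\sqrt{\frac Jn}+\|\beta-w\|_\square+\|w\|_2\sqrt{\frac J{nm}}.$$

The proof is in Supplementary B. Form an empirical objective by replacing $T_\beta$ with $\hat T_w$ and the other expectations with sample means. Let $\hat h_w$ be its minimizer over the score class $\mathcal H$.

## 4 THEORY

Assume $N\ge2$ and $m\ge n\ge\log N$. Call a problem $(L,\mathcal H,\mathcal F)$ *$(N,\gamma)$-bounded* if $|\mathcal H|,|\mathcal F|\le N$, $|L|\le\gamma$, and every critic has $|f|\le\gamma$ and a $\gamma$-factorable $g$.

A *learner* is any randomized rule that maps the observations and draws to some $\hat h\in\mathcal H$. It may depend on $Q$ and on the problem. Its *estimation error* is $d(\hat h;\lambda)-\inf_{h\in\mathcal H}d(h;\lambda)$. The results of this section are proved in Supplementary C.

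**Definition 3 (Sampling modulus).** For $t>0$, let

$$\kappa_Q(t)=\inf_{w\in L^2(\Pi)}\big\{\|\beta-w\|_\square+t\|w\|_2\big\},\qquad r_N=\sqrt{\frac{\log N}n}+\kappa_Q\Big(\sqrt{\frac{\log N}{nm}}\Big).$$

Taking $w=0$ shows that $\kappa_Q\le1$, and truncating $\beta$ shows that $\kappa_Q(t)\to0$ as $t\to0$. The modulus is a $K$-functional, and it has the usual kind of dual form (Bergh and Löfström, 1976). Let $\mathcal C$ be the set of finite convex combinations of products $u(z)v(y)$ of $\pm1$-valued functions.

**Proposition 3.** $\ \kappa_Q(t)=\sup\big\{\int K\,dQ:\ K\in\mathcal C,\ \|K\|_2\le t\big\}.$

**Theorem 1 (Estimation Error).** *Consider an $(N,\gamma)$-bounded problem, a law in $\mathcal P(Q)$, a fixed $w\in L^2(\Pi)$, and $\lambda\ge0$. Let $\delta\in(0,1)$ and suppose that $J=\lceil32\log(6N^2/\delta)\rceil\le n$. With probability at least $1-\delta$, the estimation error of $\hat h_w$ is at most*

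$$C\gamma\big(\sqrt{J/n}+\lambda\,e_J(w)\big).$$

The weight may be trained on independent data. For fixed, norm-bounded ReLU classes with $p$ parameters and a Lipschitz loss, one can apply the theorem to a $1/n$-net, with $\log N=O(p\log n)$.

For the lower bound we use a ReLU network with four hidden units,

$$f_0(s,a,y)=\tfrac12\big(|u+s-y|-|u-s+y|\big),\qquad a=(z,u).$$

**Theorem 2 (Lower Bound).** *Let $\mathcal X=[-1,2]^N$, let $\mathcal H$ consist of the $N$ coordinate maps, and let $L(y,s)=|y-s|$. For every $Q$ and every learner, there is a law in $\mathcal P(Q)$ under which all scores have the same risk, one score satisfies separation exactly, and with probability at least $1/4$,*

$$\mathbf E f_0(\hat h(X),A,Y)-T_\beta(\hat h,f_0)\ge c\,r_N.$$

*On this event the estimation error is at least $c\lambda r_N/2$ for every bounded class of linear critics containing $f_0$. The same holds for the single logistic critic $D=\sigma(f_0)$.*

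The idea is that a score can be correlated with $U$ for two reasons. The two may share noise, which violates separation. Alternatively, they may depend on $Y$ and on $Z$ through correlated random functions, which does not. A kernel $K$ from Proposition 3 lets us make these mechanisms identical within each observation. They differ only between distinct observations, and there the evidence is controlled by $\|K\|_2$.

**Corollary 1 (Minimax Rate).** *Let $\lambda\ge1$. Let $\mathcal E$ be the infimum of those $\varepsilon$ for which every $(N,2)$-bounded problem has a learner with estimation error at most $\varepsilon$, with probability at least $4/5$, under every law in $\mathcal P(Q)$. Then, for every $Q$,*

$$c\lambda r_N\le\mathcal E\le C\lambda r_N.$$

*This remains true if only linear critics, or only logistic critics, are allowed.*

Theorem 2 restricts the learner to $N$ scores. The next result allows rich classes of scores and of logistic critics. It gives the square of the rate, because the logistic penalty is quadratic near separation.

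Call $Q$ *mirrored* if $Y=\frac12+\ell Y_0$, where $Y_0\in[\frac14,\frac12]$ and $\ell$ is a uniform sign independent of $(Z,Y_0)$. Any law can be mirrored, after rescaling its outcome, without changing $\kappa_Q$.

**Corollary 2 (Rich Classes).** *Let $Q$ be mirrored, $\mathcal X=\{-1,1\}$, $L(y,s)=|y-s|$ and $S\ge1$. Let $\mathcal H$ be any class of scores with values in $[-S,S]$ that contains $\frac12$ and $\frac12+\frac x4$. Let $\mathcal F$ be any class of logistic critics that contains $D=\sigma(\eta us/S)$ for all $\eta\in[0,1]$. For every learner, there is a law in $\mathcal P(Q)$ under which the estimation error is at least*

$$c\min(\lambda,1)\,r_2^2/S^3$$

*with probability at least $1/4$.*

The unrestricted Jensen–Shannon penalty meets the condition on $\mathcal F$. The ReLU classes of Sohn et al. meet both conditions once their widths and norm bounds exceed absolute constants. To see this, append a constant coordinate to $X$ and use $us/S=\frac12(|u+s/S|-|u-s/S|)$.

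## 5 EXAMPLES

We evaluate the modulus in three scenarios, with $N$ fixed and $m=n$. Note that $1\{i(z)=j(y)\}\in\mathcal C$ for any maps $i,j$ into a finite set. Indeed, it is the average of $\epsilon_{i(z)}\epsilon_{j(y)}$ over all sign vectors $\epsilon$.

**Scenario I (discrete outcome).** Let $Z=Y$ be uniform on $q$ values. The choices $w\in\{0,\beta\}$ and $K=\min(1,t\sqrt q)\,1\{z=y\}$ give $\kappa_Q(t)=\min(1,t\sqrt q)$. The rate is $n^{-1/2}+\min(1,\sqrt q/n)$.

**Scenario II (continuous outcome).** Let $Y$ be uniform on $[0,1)$ and $Z=Y+\xi\bmod1$. Here $\xi$ is independent of $Y$, with an absolutely continuous distribution function $F$ on $(0,1)$. For $t\le1$, divide $[0,1)$ into $\lceil t^{-2}\rceil$ equal intervals, and let $K$ indicate that $z$ and $y$ lie in the same one. Then $\|K\|_2\le t$. Moreover, $K(Z,Y)=1$ whenever $Y$ lies in the first half of its interval and $\xi\le t^2/4$. Hence

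$$\kappa_Q(t)\ge\tfrac12F(t^2/4).$$

Since $F$ may approach zero arbitrarily slowly, so may the errors in Corollaries 1 and 2.

Now let $F(x)=x^\alpha$ with $0<\alpha<1/2$. Obtain $w$ by setting $\beta$ to zero where $(z-y)\bmod1\le t^2$. Then $\|\beta-w\|_1=t^{2\alpha}$ and $\|w\|_2^2\le\alpha^2t^{4\alpha-2}/(1-2\alpha)$. Thus $\kappa_Q(t)\asymp_\alpha t^{2\alpha}$ and

$$r_N\asymp n^{-\min(2\alpha,\,1/2)}.$$

For comparison, the average $n^{-1}\sum_i\beta(Z_i',Y_i)$ estimates $T_\beta(h,1)$ from one exactly weighted draw per observation. Its terms are Pareto with index $1/(1-\alpha)$, so its error has order $n^{-\alpha}$ by the stable limit theorem. For $\alpha<1/8$, Corollary 2 applied to the mirrored law excludes a root-$n$ bound for any learner.

**Scenario III (many attributes).** Let $(Z_i,\Lambda_i)$, $i\le l$, be independent pairs of uniform signs with correlation $\rho\in(0,1)$. Let $Y$ encode the label vector $\Lambda$. Writing $z_I=\prod_{i\in I}z_i$, we have $\beta=\sum_I\rho^{|I|}z_I\Lambda_I$.

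Keeping the terms with $|I|\le k$ gives $\kappa_Q(t)\le\rho^{k+1}+t(l+1)^{k/2}$ by Parseval's identity. Averaging $z_I\Lambda_I$ over $|I|=k+1$ gives $\kappa_Q(t)\ge\rho^{k+1}$ when $t^2\ge\binom l{k+1}^{-1}$. So if $n=\lceil l^\nu\rceil$ with $\nu>0$ and $2\nu$ not an integer, then

$$r_N\to\rho^{\lfloor2\nu\rfloor+1}\qquad(l\to\infty).$$

Every fixed accuracy costs polynomially many samples, although the mutual information of $Z$ and $Y$ is linear in $l$.

Nonnegative weights on the $n^2$ pairs cannot estimate the penalty this accurately. Suppose that $X$ contains $\Lambda$. By Hoeffding's inequality, with probability at least $1-n^2e^{-\rho^2l/8}$ all pairs have $\langle Z',\Lambda\rangle\le\rho l/2$. The scores $\Lambda_i$ and functions $g_i=sz_i$ have $T_\beta=\rho$. Yet their weighted estimates average at most $\rho/2$ times the estimate for $g=1$. One of these $l+1$ estimates therefore errs by at least $\rho/3$.

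## 6 CONCLUSION

For finite classes of factorable critics, the cost of replacing a conditional sampler by an exact density ratio and a marginal sampler is the modulus $\kappa_Q$. With $N$ fixed and $m=n$, the root-$n$ rate survives exactly when $\kappa_Q(t)=O(\sqrt t)$.

Our optimal weight depends on $Q$, and we have not shown how to learn it or compute it efficiently. For rich logistic classes, our upper and lower bounds differ by a square, apart from logarithms.

# Supplementary Materials

We use three published inequalities.

**Grothendieck's inequality** (see Alon and Naor, 2006). For an integrable kernel $k$ and bounded measurable maps $\phi,\psi$ into a separable real Hilbert space,

$$\Big|\iint k(z,y)\langle\phi(z),\psi(y)\rangle\Big|\le2\|k\|_\square\sup\|\phi\|\sup\|\psi\|.$$

This follows from the matrix form by approximation with simple functions.

**Contraction** (Ledoux and Talagrand, 1991, (4.20)). For a bounded set $\mathcal T\subset\mathbb R^J$ and independent uniform signs $\epsilon_j$,

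$$\mathbf E\sup_{x\in\mathcal T}\sum_j\epsilon_j|x_j|\le\mathbf E\sup_{x\in\mathcal T}\sum_j\epsilon_jx_j.$$

**Hamming concentration** (Talagrand, 1995, Proposition 2.1.1). In a product of $q$ probability spaces, the Hamming distance to a set $\mathcal G$ is at least $x$ with probability at most $e^{-x^2/q}/P(\mathcal G)$.

## A DETAILS OF SECTION 3.1

### A.1 Proof of Proposition 1

(i) We prove slightly more. For functions $u(A')$ and $v(X,Y)$ bounded by one, independence gives

$$\mathbf E[(w-\beta)\,uvg]=\int(w-\beta)(z,y)\,\big\langle\mathbf E[u\phi\mid Z'=z],\ \mathbf E[v\psi\mid Y=y]\big\rangle\,d\Pi.$$

Grothendieck's inequality yields

$$\big|\mathbf E[(w-\beta)\,uvg]\big|\le2\gamma\|\beta-w\|_\square.\tag{1}$$

Take $u=v=1$ for the upper bound. For the lower bound, let $g$ range over products of a function of $z$ and a function of $y$, each bounded by one.

(ii) Rescale $(s,y)$ to $[0,1]^2$ and fix $a$. On each axis-parallel segment, $f$ is continuous and piecewise linear. Its values, slopes and number of pieces are bounded uniformly. Let $g$ be $f$ or $\log(1-\sigma(f))$. On every such segment, $g$, its derivative and the total variation of its derivative are then uniformly bounded.

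Let $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi jx)$, and let $c_{jk}(a)$ be the coefficients of $g$ in the basis $e_j(s)e_k(y)$. Two integrations by parts give $|\int g\,e_j\,ds|\le C'(1+j)^{-2}$ for every $y$, where $C'$ depends on the network class. Bessel's inequality gives $\sum_kc_{jk}(a)^2\le C'^2(1+j)^{-4}$. The same holds with $j$ and $k$ exchanged. Therefore

$$\phi(a)=\big((1+j+k)^{5/4}c_{jk}(a)\big)_{j,k},\qquad\psi(s,y)=\big((1+j+k)^{-5/4}e_j(s)e_k(y)\big)_{j,k}$$

have uniformly bounded $\ell^2$ norms. The series $\langle\phi(a),\psi(s,y)\rangle$ converges uniformly in $(s,y)$, so it equals the continuous function $g$. ∎

## B DETAILS OF SECTION 3.2

Give $J\times J$ matrices the cut norm associated with uniform probability measures. The next lemma is the argument of Rudelson and Vershynin (2007, Theorem 1.5), written for kernels.

**Lemma 1.** *Let $k\in L^2(\mu\otimes\nu)$, and draw $a_1,\dots,a_J\sim\mu$ and $x_1,\dots,x_J\sim\nu$ independently. Then*

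$$\mathbf E\|(k(a_j,x_l))_{j,l}\|_\square\le\|k\|_\square+4\|k\|_2/\sqrt J.$$

*Proof.* Put $k_v(a)=\int k(a,x)v(x)\,d\nu$, so that $\|k\|_\square=\sup_{|v|\le1}\int|k_v|\,d\mu$. The supremum may be restricted to a countable $L^2$-dense set. Replace $\mu$ by its empirical measure. By symmetrization and contraction, the expected cut norm increases by at most

$$\frac2J\mathbf E\sup_v\sum_j\epsilon_jk_v(a_j)=\frac2J\mathbf E\Big\|\sum_j\epsilon_jk(a_j,\cdot)\Big\|_{L^1(\nu)}\le\frac{2\|k\|_2}{\sqrt J}.$$

Now condition on the $a_j$ and replace $\nu$ in the same way. The $L^2$ norm appearing in this step has expectation at most $\|k\|_2$. ∎

### B.1 Proof of Proposition 2

Write $T=T_\beta(h,g)$, $b=\lfloor m/J\rfloor$ and $b'=\lfloor n/J\rfloor$. Regard $k=M_{11}-T$ as a kernel in a draw block $\mathbf a$ and an observation block $\mathbf x$ of pairs $(X_i,Y_i)$.

*Cut norm of the block kernel.* Take $|u(\mathbf a)|,|v(\mathbf x)|\le1$, with means $u_0,v_0$. Define $\bar u(a)=b^{-1}\sum_j\mathbf E[u\mid A_j'=a]$, and define $\bar v(x,y)$ likewise. By Jensen's inequality and the orthogonality of the centered one-coordinate projections,

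$$\operatorname{Var}\bar u\le b^{-1}\sum_j\operatorname{Var}\mathbf E[u\mid A_j']\le1/b.$$

Similarly, $\operatorname{Var}\bar v\le1/b'$. We have

$$\mathbf E[uvk]=\mathbf E[(w-\beta)\bar u\bar vg]+\mathbf E[\beta(\bar u\bar v-u_0v_0)g].$$

The first term is bounded by (1). Since $\beta\ge0$ integrates to one in each variable, the second is at most $\gamma(\mathbf E|\bar u-u_0|+\mathbf E|\bar v-v_0|)$ in absolute value. As $b\ge b'\ge n/(2J)$,

$$\|k\|_\square\le2\gamma\|\beta-w\|_\square+2\gamma\sqrt{2J/n}.$$

*Cut norm of the matrix.* Let $k^\circ=k-\mathbf E[k\mid\mathbf a]-\mathbf E[k\mid\mathbf x]+\mathbf Ek$. Each of the three correction terms has $L^1$ norm at most $\|k\|_\square$. Hence $\|k-k^\circ\|_1\le3\|k\|_\square$ and $\|k^\circ\|_\square\le4\|k\|_\square$.

The kernel $k^\circ$ is an average of $bb'$ orthogonal, doubly centered copies of $wg$. So $\|k^\circ\|_2\le\gamma\|w\|_2/\sqrt{bb'}$. Applying Lemma 1 to $k^\circ$ gives

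$$\mathbf E\|M-T\|_\square\le7\|k\|_\square+8\gamma\|w\|_2\sqrt{J/(nm)}\le20\gamma e_J(w).$$

*Concentration.* The set $\mathcal G$ of configurations of the $2J$ blocks with $\|M-T\|_\square\le40\gamma e_J(w)$ has probability at least $1/2$. So with probability at least $1-2e^{-J/32}$, the sample differs from a member of $\mathcal G$ in at most $J/4$ blocks.

Let $I_1^*,I_2^*$ be the unchanged rows and columns. Each set has at least $3J/4$ elements. Every submatrix of $I_1^*\times I_2^*$ with both sides at least $J/2$ has its average within $160\gamma e_J(w)$ of $T$.

Choosing $I_i=I_i^*$ in the maximum gives the required lower bound on $\hat T_w$. For arbitrary $I_1,I_2$, choosing $I_i'=I_i\cap I_i^*$ in the minimum gives the upper bound. ∎

## C DETAILS OF SECTION 4

### C.1 Proof of Proposition 3

Call the supremum $\kappa^*$. Since $\|k\|_\square=\sup_{K\in\mathcal C}\int kK\,d\Pi$, every feasible $K$ and every $w$ satisfy $\int K\,dQ\le\|\beta-w\|_\square+t\|w\|_2$. Thus $\kappa^*\le\kappa_Q(t)$.

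For the converse, let $E$ be the span of the symmetric convex set $\mathcal C$, and let $\|\cdot\|_{\mathcal C}$ be its gauge. Give $E\times L^2(\Pi)$ the seminorm $\max(\|K\|_{\mathcal C},\|K'\|_2/t)$. On the diagonal, the functional $(K,K)\mapsto\int K\,dQ$ is bounded by $\kappa^*$ times this seminorm.

By the Hahn–Banach and Riesz theorems, it has an extension with the same bound, of the form

$$(K,K')\mapsto\int(\beta-w)K\,d\Pi+\int wK'\,d\Pi,\qquad w\in L^2(\Pi).$$

Taking the supremum over $K\in\mathcal C$ and $\|K'\|_2\le t$ gives $\|\beta-w\|_\square+t\|w\|_2\le\kappa^*$. ∎

### C.2 Proof of Theorem 1

By Hoeffding's inequality, each sample mean of $L$ or $f$ is within $\gamma\sqrt{J/n}$ of its expectation, except with probability $2e^{-J/2}$. Apply Proposition 2 to each score and critic. There are at most $3N^2$ events in all, so the total failure probability is at most $6N^2e^{-J/32}\le\delta$.

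Outside these events, the empirical objective is uniformly within $\gamma\sqrt{J/n}+161\lambda\gamma e_J(w)$ of $d(\cdot;\lambda)$. The estimation error of its minimizer is at most twice this. ∎

### C.3 Hiding One Fair Score

For a bounded random variable $B$, put $V(B)=\mathbf E[B(U-\mathbf E[U\mid Y])]$.

**Lemma 2.** *There is a prior on pairs consisting of an index $\theta\in[N]$ and a law in $\mathcal P(Q)$ with covariates $(B_1,\dots,B_N)\in\{-1,1\}^N$, such that $B_\theta\perp A\mid Y$ always, and the following holds. For every estimator $\hat\theta$, with probability at least $1/4$ over the prior and the data,*

$$\hat\theta\ne\theta\quad\text{and}\quad V(B_k)\ge c\,r_N\ \text{ for all }k\ne\theta.$$

*Proof.* It suffices to give one prior for each of the two terms of $r_N$. In both, $\theta$ is uniform.

We use the following form of Fano's inequality (cf. Gerchinovitz et al., 2020). Let $\mathrm{kl}$ denote the binary relative entropy, and set

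$$c_0=\tfrac12\inf_{N\ge2}\frac{\mathrm{kl}\big(2/3,\ 10/(9N)\big)}{\log N}>0.$$

Suppose that $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_\theta)\le c_0\log N$ for all $\theta$. By data processing and joint convexity, any events $E_\theta$ satisfy

$$\frac1N\sum_\theta\mathbb Q_\theta(E_\theta)\le\frac{10}{9N}\quad\Longrightarrow\quad\frac1N\sum_\theta\mathbb P_\theta(E_\theta)<\frac23.\tag{2}$$

Fix an absolute $\varepsilon>0$ with $8\varepsilon^4\le c_0$ and $704\varepsilon^2\le1/12$.

**Step 1: the first term.** Let $U$ be a uniform sign independent of $(Z,Y)$. Let $B_k=U\eta_k$, where the $\eta_k$ are further independent signs. Their mean is $0$ for $k=\theta$ and $\tau=\varepsilon^2\sqrt{\log N/n}$ otherwise. Then $B_\theta$ is independent of $(A,Y)$, and $V(B_k)=\tau$ for $k\ne\theta$.

The divergence from the experiment in which all means equal $\tau$ is $-\frac n2\log(1-\tau^2)\le\varepsilon^4\log N$. Apply (2) with this common reference and $E_\theta=\{\hat\theta=\theta\}$.

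**Step 2: a dual kernel.** For the second term, put $t=\sqrt{\log N/(nm)}$ and $\kappa=\kappa_Q(t)$. Small constant kernels are feasible in Proposition 3, so $\kappa>0$. Choose $K\in\mathcal C$ with $\|K\|_2\le t$ and $\int K\,dQ\ge\kappa/2$.

The set $\mathcal C$ is closed under products, and $|K|\le1$. So for sign functions $u,v$ and $j\ge1$, the kernels $\pm K^juv$ are also feasible in Proposition 3. It follows that

$$\|\beta K^j\|_\square\le\kappa\qquad(j\ge1).\tag{3}$$

Write $K=\sum_{i\le q}\alpha_iu_i(z)v_i(y)=\langle\phi(z),\psi(y)\rangle$, with the unit vectors $\phi=(\sqrt{\alpha_i}u_i)_i$ and $\psi=(\sqrt{\alpha_i}v_i)_i$. For $\omega\in\mathbb R^q$, put $G_\omega(z)=\langle\omega,\phi(z)\rangle$ and $H_\omega(y)=\langle\omega,\psi(y)\rangle$. Let $\mu=\mathcal N(0,\varepsilon^2I_q)$.

**Step 3: a set of good parameters.** With expectations under $Q$, define

$$\Phi(\omega)=\mathbf E\big|\mathbf E[K(1-\cos G_\omega)\mid Y]\big|+\mathbf E\big|\mathbf E[K(1-\cos H_\omega)\mid Z]\big|.$$

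Let $\chi_\omega(y)$ be the sign of the first conditional expectation. The $\mu$-average of the first term equals

$$\int\beta K\,\big\langle1-\cos G_\cdot(z),\ \chi_\cdot(y)\big\rangle_{L^2(\mu)}\,d\Pi.$$

Since $G_\omega(z)\sim\mathcal N(0,\varepsilon^2)$, we have $\|1-\cos G_\cdot(z)\|_{L^2(\mu)}\le\sqrt3\,\varepsilon^2/2$. By (3) and Grothendieck's inequality, the display is at most $2\varepsilon^2\kappa$. The second term is bounded in the same way.

By Markov's inequality, $\Gamma=\{\Phi\le\kappa/16\}$ has $\mu(\Gamma^c)\le64\varepsilon^2$. The identity $1-xy=(1-x)+x(1-y)$ gives, for $\omega,\omega'\in\Gamma$,

$$\int K\cos G_\omega\cos H_{\omega'}\,dQ\ge\frac\kappa2-\Phi(\omega)-\Phi(\omega')\ge\frac{3\kappa}8.\tag{4}$$

**Step 4: the prior.** Draw $\omega_0=\omega_\theta$ from $\mu$. Draw the other $\omega_k$, $k\in[N]$, independently from $\mu(\cdot\mid\Gamma)$. These vectors are shared by all observations.

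To generate one observation, draw $(Z,Y)\sim Q$ and put $\rho=\varepsilon^2K(Z,Y)$. With independent standard normal variables $\xi,\zeta_0,\dots,\zeta_N$, set

$$\tilde U=G_{\omega_0}(Z)+\rho\zeta_0-\rho\zeta_\theta+\sqrt{1-2\rho^2}\,\xi,\qquad W_k=H_{\omega_k}(Y)+\zeta_k.$$

Given all these variables, let $U,B_1,\dots,B_N$ be independent signs, where $U$ has mean $\sin\tilde U$ and $B_k$ has mean $\sin(W_k+\zeta_0)$.

Given $(Z,Y)$, the variable $\tilde U$ is $\mathcal N(G_{\omega_0}(Z),1)$. Hence $U\perp Y\mid Z$, and the law lies in $\mathcal P(Q)$.

Also given $(Z,Y)$, the variable $W_k+\zeta_0$ is $\mathcal N(H_{\omega_k}(Y),2)$. Its conditional covariance with $\tilde U$ is $0$ if $k=\theta$ and $\rho$ otherwise. Thus the law of $B_\theta$ given $(Z,U,Y)$ depends only on $Y$. That is, $B_\theta\perp A\mid Y$.

**Step 5: the other scores are unfair.** Let $k\ne\theta$, and write $G=G_{\omega_0}$ and $H=H_{\omega_k}$. Since $\mathbf E[B_k\mid Z,Y]$ depends only on $Y$, we have $V(B_k)=\mathbf E\operatorname{Cov}(U,B_k\mid Z,Y)$. The Gaussian characteristic function gives

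$$V(B_k)=e^{-3/2}\int\big[\cos G\cos H\sinh\rho+\sin G\sin H(\cosh\rho-1)\big]\,dQ.$$

Expand in powers of $\rho=\varepsilon^2K$. If $\omega_0\in\Gamma$, then (4) bounds the linear term and (3) bounds the others. So, simultaneously for all $k\ne\theta$,

$$e^{3/2}V(B_k)\ge\frac38\varepsilon^2\kappa-\kappa\sum_{j\ge2}\frac{\varepsilon^{2j}}{j!}\ge\frac{\varepsilon^2\kappa}4.\tag{5}$$

**Step 6: a divergence bound.** Index the observations by $1,\dots,n$ and the marginal draws by $n+1,\dots,n+m$. Call the collection of all $Z_j$ and $Y_i$ the *design*. Reveal to the estimator the design, all $\tilde U_j$ for $j\le n+m$, and all $\zeta_{0,i}$ and $W_{k,i}$ for $i\le n$. It can simulate the original data from these. Let $\mathbb P_\theta$ be their law, averaged over the vectors $\omega$.

Define $\mathbb Q_\theta$ by making two changes. Draw $\omega_0$ and $\omega_\theta$ independently from $\mu$, and set

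$$\tilde U=G_{\omega_0}(Z)+\rho\zeta_0+\sqrt{1-\rho^2}\,\xi.$$

Condition on the design, which has the same law in both experiments. The columns $W_k$ with $k\ne\theta$ are independent of the remaining variables and have the same law in both, so they can be dropped.

The vector $(\tilde U,\zeta_0,W_\theta)$ is centered Gaussian, with covariance $\Sigma_1$ under $\mathbb P_\theta$ and $\Sigma_0$ under $\mathbb Q_\theta$. Each matrix dominates the covariance of its noise part. That covariance is block diagonal and within $\sqrt2\,\varepsilon^2$ of the identity in operator norm. Hence $\Sigma_0,\Sigma_1\succeq I/2$.

The two matrices differ only in the entries $\operatorname{Cov}(\tilde U_j,W_{\theta,i})$. These vanish under $\mathbb Q_\theta$. Under $\mathbb P_\theta$ they equal

$$\varepsilon^2K(Z_j,Y_i)-\rho_i1\{i=j\}=\varepsilon^2K(Z_j,Y_i)\,1\{i\ne j\}.$$

With $\Delta=\Sigma_1-\Sigma_0$, the conditional divergences in the two directions sum to

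$$\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta\big)\le2\|\Delta\|_F^2=4\varepsilon^4\sum_{i\ne j}K(Z_j,Y_i)^2.$$

For $i\ne j$, the pair $(Z_j,Y_i)$ has law $\Pi$. Averaging over the design gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_\theta)\le4\varepsilon^4n(n+m)t^2\le8\varepsilon^4\log N\le c_0\log N.$$

**Step 7: a common reference.** Let $\mathbb Q_0$ be the law obtained from $\mathbb Q_\theta$ by conditioning on $\omega_\theta\in\Gamma$. It does not depend on $\theta$.

Let $p_\theta$ be the posterior probability of $\omega_\theta\in\Gamma$ given $(Y_i,W_{\theta,i})_{i\le n}$, under the prior $\mu$. Under $\mathbb Q_\theta$, the other data are conditionally independent of $\omega_\theta$. Therefore $d\mathbb Q_0/d\mathbb Q_\theta=p_\theta/\mu(\Gamma)\ge p_\theta$. For $E_\theta=\{\hat\theta=\theta,\ p_\theta\ge0.9\}$, we obtain

$$\sum_\theta\mathbb Q_\theta(E_\theta)\le\tfrac{10}9\sum_\theta\mathbb Q_0(\hat\theta=\theta)=\tfrac{10}9.$$

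So (2) applies.

The variables $(Y_i,W_{\theta,i})_{i\le n}$ have the same law under $\mathbb P_\theta$ and $\mathbb Q_\theta$. Hence $1-p_\theta$ has mean $\mu(\Gamma^c)$ under $\mathbb P_\theta$, and $\mathbb P_\theta(p_\theta<0.9)\le640\varepsilon^2$. Altogether,

$$P(\hat\theta=\theta\ \text{ or }\ \omega_0\notin\Gamma)\le\tfrac23+704\varepsilon^2\le\tfrac34.$$

On the complementary event, $\hat\theta\ne\theta$ and (5) holds. ∎

### C.4 Proof of Theorem 2

In Lemma 2, set $X_k=Y+B_k$. Every coordinate map $h_k$ has risk $1$, and $h_\theta$ satisfies separation. Since $f_0(h_k(X),a,Y)=uB_k$,

$$\mathbf Ef_0(h_k(X),A,Y)-T_\beta(h_k,f_0)=V(B_k).$$

Apply the lemma to the index selected by the learner. Some fixed law then gives the event in the lemma probability at least $1/4$.

For linear critics, $R_F(h_\theta)=0$ and $R_F(h_k)\ge V(B_k)$. For the logistic critic, the identity $\log\sigma(x)=x/2-\log(2\cosh(x/2))$ gives $R_F(h_k)=V(B_k)/2-2\log(2\cosh\frac12)$. Since $V(B_\theta)=0$, both error bounds follow. ∎

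### C.5 Proof of Corollary 1

We have $f_0=u\,x(s,y)$, where $x(s,y)$ is $s-y$ clipped to $[-1,1]$. Thus $f_0$ is $1$-factorable. Also,

$$\log\sigma(\pm f_0)=\big\langle(u,1),\ \big(\pm x/2,\,-\log(2\cosh(x/2))\big)\big\rangle$$

is $2$-factorable. So both single-critic problems in Theorem 2 are $(N,2)$-bounded. Since $1/4>1/5$, the lower bound follows.

For the upper bound, take $\delta=1/5$ in Theorem 1, so that $J\le C\log N$. If $J\le n$, choose $w$ within a factor of two of the infimum in $r_N$. Then $e_J(w)\le Cr_N$. If $J>n$, then $r_N\ge c$, while every learner has error at most $C\lambda$. ∎

### C.6 Proof of Corollary 2

The law of $(Z,Y_0)$ has the same modulus as $Q$. Indeed, weights in Definition 3 and kernels in Proposition 3 both lift from $(z,y_0)$ to $(z,y)$ with their values unchanged.

Apply Lemma 2 to this law with $N=2$, and let $v=cr_2\le1$ be its lower bound. Put

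$$\eta=\frac v{16S},\qquad p=\frac{\min(\lambda,1)\,\eta^2}{8S}.$$

Attach an independent sign $\ell$ to each observation to form $Y$. Using an independent coin, set $X=\ell$ with probability $p$ and $X=B_1$ otherwise. The resulting law lies in $\mathcal P(Q)$.

Every score is affine in $x$, with slope $a(h)=(h(1)-h(-1))/2\le S$. Its risk satisfies

$$R(h)\ge\mathbf E[\ell(Y-h(X))]=\mathbf EY_0-p\,a(h),$$

with equality for $h=\frac12$ and for $h=\frac12+\frac x4$. Any score that satisfies separation has $R_F=-2\log2$, because $D(1-D)\le1/4$ and $D=1/2$ is allowed.

Let $\hat\theta=1$ if $a(\hat h)>1/8$, and let $\hat\theta=2$ otherwise. Work on the event of Lemma 2.

Suppose that $\theta=1$. Then $X\perp A\mid Y$, so all scores have the same penalty. Since $a(\hat h)\le1/8$, comparison with $\frac12+\frac x4$ gives an error of at least $p/8$.

Suppose that $\theta=2$. Then $a(\hat h)>1/8$, and

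$$V(\hat h(X)/S)=a(\hat h)(1-p)V(B_1)/S\ge\eta.$$

Use the critic $\sigma(\eta us/S)$ and the inequality $\log\sigma(x)\ge-\log2+x/2-x^2/8$. They give $R_F(\hat h)\ge-2\log2+\eta^2/2-\eta^2/4$. Comparison with the constant score $\frac12$ gives an error of at least $\lambda\eta^2/4-pS\ge p$.

The error is therefore at least $p/8$ with probability at least $1/4$ under the prior, and hence under some fixed law. ∎
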